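# Fixed-Parameter Decomposition Algorithms and Hardness Thresholds for Distributionally Robust Mixed Integer Programs with Structured Recourse

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when distributional robustness preserves the tractability of block-structured stochastic integer programs. We assume finite support, bounded variables and relatively complete recourse. For two-stage problems with a general integer first stage, we give an L-shaped algorithm that works for every ambiguity set with a distribution separation oracle. Its iteration count is logarithmic in the range of the variables. The remaining factor depends only on the first stage dimension, the number of linking rows, and a Graver-type bound on the recourse matrices. The algorithm rests on a periodic convexity theorem whose period, given this bound, does not depend on the size of the second stage. For blocks of bounded size with bounded recourse entries, we also allow $p_c$ continuous first stage variables with bounded coefficients. With $N$ scenarios and an ambiguity polytope of dimension $k$, this costs a factor $N^{\min(k,p_c)}$, and the exponent is optimal up to a constant factor under the Exponential Time Hypothesis. With three stages, moment matching and Kantorovich sets make the problem NP-hard for blocks of constant size with $0,\pm1$ matrices and costs, although the stochastic and robust versions are fixed-parameter tractable. Finally, for bounded blocks, entries and costs, we determine the largest tractable number of stages for every risk measure with a finite rational Kusuoka representation. Unless P = NP, it is two, three, or unbounded.

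## 1. Introduction

Bansal, Huang and Mehrotra [2] introduced two-stage distributionally robust mixed binary programs. They gave a finitely convergent L-shaped algorithm that sees the ambiguity set only through an oracle. The proof counts first stage solutions, and the cuts can be made exact because binary points are vertices of the cube. Neither argument gives an efficient method when the first stage variables have a large range. Their experiments also found the distributionally robust instances slower to solve than both the stochastic and the robust ones. We ask when this extra difficulty is inherent.

We consider the two-stage distributionally robust mixed integer program (TSDR-MIP)

$$\min_{x\in X}\ F(x):=c^Tx+\max_{P\in\mathfrak P}\sum_{\omega\in\Omega}p_\omega\mathcal Q_\omega(x),\qquad X:=\{x\in\mathbb Z^{p-p_c}\times\mathbb R^{p_c}:Ax\ge b\}.\tag{1}$$

Here $P=\{p_\omega\}_{\omega\in\Omega}$, $\mathcal Q_\omega(x):=v_\omega(T_\omega x)$ with $T_\omega\in\mathbb Z^{m\times p}$, and

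$$v_\omega(\chi):=\min\{g_\omega^Ty:\ J\chi+W_\omega y\ge r_\omega,\ y\in\mathbb Z^{q_1}\times\mathbb R^{q-q_1}\}.\tag{2}$$

The matrix $J$ consists of the first $m$ columns of an identity matrix. Thus $x$ enters $m$ *linking rows*, and there may be any number of other rows. An infeasible problem has value $+\infty$. Throughout, $\|\cdot\|$ is the maximum norm.

We assume that

1. The data $A,b,c,g_\omega,W_\omega,T_\omega,r_\omega$ are integer, $X\ne\emptyset$, and $\{x:Ax\ge b\}\subseteq[-R,R]^p$ with $R\ge2$.
2. The second stage is bounded ($W_\omega y\ge0$ only for $y=0$) and is feasible for all $x\in X$.
3. $N:=|\Omega|$ is finite. Given rational scenario costs, a *distribution separation oracle* returns a rational $P\in\mathfrak P$ that maximizes the expected cost. In statements about running time, the oracle takes polynomial time.

A problem is *fixed-parameter tractable* if it can be solved in time $\varphi(\text{parameters})\cdot(\text{input size})^{O(1)}$ for a computable function $\varphi$.

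### 1.1 Contributions of this paper

We measure a recourse matrix by its *step bound* $\gamma$, defined in Section 1.6. It is bounded for blocks of fixed size with bounded entries, and also for several classes of arbitrarily large second stages. Under Assumptions 1–3 we prove the following.

- *Exact linear cuts* (Theorem 1). There is a modulus $M$, depending only on $m$ and $\gamma$, such that every feasible point admits a tight linear cut valid on its residue class modulo $M$. With a larger modulus, one slope serves all feasible right-hand sides in a set of bounded diameter.
- *Integer first stage* (Theorem 2). For every ambiguity set, $\varphi(p,m,\gamma)\log R$ iterations solve (1) exactly. Each iteration makes one oracle call. The entries of $A$, $T_\omega$, the costs and the right-hand sides are unrestricted.
- *Continuous first stage variables* (Theorems 3 and 4). Suppose the block size, the entries of $W_\omega$ and the coefficients of these variables are bounded, and $\mathfrak P$ is a rational polytope of dimension $k$. Then the running time is fixed-parameter tractable up to a factor $N^{\min(k,p_c)}$. The Exponential Time Hypothesis excludes an exponent $o(\min(k,p_c))$.
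- *More stages* (Theorems 5 and 6). Consider nested pure integer models with bounded blocks, entries and costs. Three stages are NP-hard for both families of ambiguity sets used in [2]. Among risk measures with a finite rational Kusuoka representation, expectation and maximum are tractable for any fixed number of stages. Unless P = NP, the other spectral measures are tractable up to exactly three stages, and all remaining ones up to exactly two.

### 1.2 Significance of the results

For structured two-stage problems with an integer first stage, the choice of ambiguity set has no effect on fixed-parameter tractability. With continuous first stage variables, its dimension governs the exponent. With a third stage, a model lying between the stochastic and the robust one can be NP-hard while both of these are tractable.

These are complexity results. The modulus is doubly exponential in $m$, and doubly exponential dependence on the block size is already unavoidable for two-stage stochastic integer programs under the Exponential Time Hypothesis [11]. For a binary first stage, our bounds do not improve on enumeration.

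**Remark 1.** *We use the abbreviations FPT (fixed-parameter tractable), ETH (Exponential Time Hypothesis), and CVaR (conditional value-at-risk).*

### 1.3 Literature review of decomposition algorithms

Luo and Mehrotra [19] extend the algorithm of [2] to conic recourse, again with a binary first stage. In the risk-neutral case, Zhang and Küçükyavuz [26] obtain finite convergence for pure integer programs. Van der Laan and Romeijnders [25] obtain convergence with mixed integer variables in both stages. These papers do not give polynomial bounds. Linhares and Swamy [18] give approximation algorithms for distributionally robust covering and facility location problems.

### 1.4 Literature review of block-structured integer programs

Risk-neutral two-stage and multistage integer programs are FPT in the block size, the largest matrix entry and the number of stages [1, 10, 12, 13]. This extends to mixed integer variables [4]. Brand et al. [3] study the harder mixed integer case with separable convex objectives.

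The closest work concerns periodic convexity. Cslovjecsek et al. [6] introduced the idea of fixing the first stage modulo a large integer, for feasibility problems. Eisenbrand and Rothvoss [8] extended it to linear objectives, and Ligthart [17] to separable convex objectives. Their moduli grow with the dimensions of the recourse matrix. Lassota and Ligthart [15] treat the special case of matching constraints.

A maximum of convex functions is convex. Hence, for pure integer blocks of bounded size and entries, fixed-parameter tractability of (1) follows readily from [8, 17]. What Theorem 1 adds is a modulus independent of the size of a mixed integer second stage, and a slope common to nearby right-hand sides. We need the former for Theorem 6 and the latter for Theorem 3. Lemma 1 is a relative of Klein's lemma on common subsums [12], and, as in [17], we pass from convexity along segments to convexity in all directions.

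### 1.5 Organization of this paper

Section 2 derives the cuts, and Section 3 presents the algorithm. Section 4 treats continuous first stage variables, and Section 5 treats more than two stages. Section 6 concludes.

### 1.6 Examples of recourse matrices and their step bounds

A *direction* is a pair $u=(h,\eta)$ with $h\in\mathbb R^m$ and $\eta\in\mathbb Z^{q_1}\times\mathbb R^{q-q_1}$.

**Definition 1.** A recourse matrix $W$ has *step bound* $\gamma\in\mathbb Z_{\ge1}$ if every direction is a sum of directions $u_i=(h_i,\eta_i)$, $i=0,\dots,n$, such that:

(i) $\|h_i\|\le\gamma$ for all $i$, and $h_i\in\mathbb Z^m$ for $i\ge1$;

(ii) the vectors $Jh_i+W\eta_i$ all lie in one closed orthant.

**Proposition 1.** *(a) If all subdeterminants of $W$ are at most $\Delta\ge1$ in absolute value, then $W$ has step bound $\gamma=\Delta(2\Delta+1)^{m+q_1}$. Moreover, the $u_i$ can be chosen in one closed orthant with $\|u_i\|\le\gamma$.*

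*(b) If $q_1=q$ and the Graver basis of $[J\ \ W\ \ {-I}]$ has entries at most $\gamma$ in absolute value, then $W$ has step bound $\gamma$.*

*Proof.* (a) We use the cone argument of [5, 21]. Consider the real vectors $(h',\eta')$ for which every coordinate of $(h',\eta',Jh'+W\eta')$ is zero or has the sign of the corresponding coordinate for $u$. They form a pointed cone. By Cramer's rule, it is generated by integer vectors of norm at most $\Delta$.

Write $u$ as a positive combination of generators. Group them by their $m$ linking coordinates and $q_1$ integer coordinates. For a group of total weight $\Lambda$, take $\lfloor\Lambda\rfloor$ copies of its weighted average as steps. The remainders of the at most $(2\Delta+1)^{m+q_1}$ groups add up to $u_0$. This is a direction because $u$ and the other steps are.

(b) Round the linking coordinates of $Jh+W\eta$ toward zero by changing $h$, and let $u_0=(h_0,0)$ be the part removed. What remains is an integer vector. Decompose it conformally into Graver elements. $\square$

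Class (a) contains blocks of fixed size with bounded entries. It also contains network flow recourse of any size with $q_1$ additional integer columns of bounded $\ell_1$-norm. Its subproblems are FPT in $q_1$ [16].

Class (b) contains the following two families when their entries are bounded. In both, the subproblems are FPT.

- Integer programs with any number of variables and a bounded number of rows besides variable bounds [7].
- Risk-neutral multistage integer programs with bounded blocks and depth, and any number of scenarios [1, 13].

## 2. Optimality cuts on residue classes

Put $C:=\gamma(2\gamma+1)^m$. We write $h(I):=\sum_{i\in I}h_i$, and similarly $\eta(I)$.

**Lemma 1.** *For positive integers $m,\gamma,\varrho$ there is a computable $M_0=M_0(m,\gamma,\varrho)$ with the following property. Let $h_1,\dots,h_n\in\mathbb Z^m$ have norm at most $\gamma$, and let $w\in M_0\mathbb Z^m$ satisfy $\|w-\sum_ih_i\|\le\varrho$. Then $h(I)=w/2$ for some $I\subseteq\{1,\dots,n\}$.*

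*Proof.* Define
$$D:=m!\,\gamma^m,\qquad t_1:=1,\qquad t_{j+1}:=2D(\varrho+Ct_j+CD),\qquad M_0:=2m\,D!\,t_{m+2}.$$
Let $n_h$ be the multiplicity of the vector $h$ in the list. The $m+2$ subspaces $E_j:=\operatorname{span}\{h:n_h\ge t_j\}$, $j=1,\dots,m+2$, are nested. Hence $E_j=E_{j+1}=:E$ for some $j\le m+1$. With $H:=\{h:n_h\ge t_j\}$,
$$w=\sum_{h\in H}n_hh+e,\qquad \|e\|\le\varrho+Ct_j.$$

By Cramer's rule, $E$ is defined by equations $a^Tx=0$ with integer $a$ and $\|a\|\le D$. The number $a^Tw=a^Te$ is a multiple of $M_0$, and its absolute value is at most $mD\|e\|<M_0$. So it is zero, and $w,e\in E$.

Choose a basis $B\subseteq H$ of $E$ whose members have multiplicity at least $t_{j+1}$. Let $\delta\le D$ be the absolute value of a nonzero maximal minor of $B$, with $\delta=1$ if $B$ is empty. The $B$-coordinates of any $x\in E$ are at most $D\|x\|$ in absolute value. They are integers if $x\in\delta\mathbb Z^m$.

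For $h\in H\setminus B$, put $\mu_h:=\delta\lfloor n_h/(2\delta)\rfloor$. Since $w/2\in\delta\mathbb Z^m$, there are integers $\mu_h$, $h\in B$, with $\sum_{h\in H}\mu_hh=w/2$. They satisfy
$$\sum_{h\in B}(\mu_h-n_h/2)h=e/2+\sum_{h\in H\setminus B}(n_h/2-\mu_h)h.$$
The right side has norm at most $\varrho+Ct_j+CD$. Therefore $|\mu_h-n_h/2|\le t_{j+1}/2\le n_h/2$ for $h\in B$. Thus $0\le\mu_h\le n_h$ for all $h\in H$, and we select $\mu_h$ copies of each $h$. $\square$

Fix an integer $\varrho\ge0$. Let $K$ be the least power of two with $K\ge(m+1)!\,C^m$, and put
$$M:=K\cdot M_0(m,\gamma,\varrho+\gamma),\qquad \mathcal W:=M\cdot\{-C,\dots,C\}^m.$$

**Theorem 1** (Periodic cuts)**.** *Let $v$ be a value function (2) of a bounded second stage with step bound $\gamma$. Let $\Xi\subseteq\mathbb R^m$ be a nonempty set of diameter at most $\varrho$ on which $v$ is finite. Then the finite system*
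$$s^Tw\le\psi(w):=\inf_{\chi\in\Xi}\,[v(\chi+w)-v(\chi)],\qquad w\in\mathcal W,\tag{3}$$
*has a solution $s\in\mathbb R^m$. Every solution satisfies*
$$v(\chi+w)\ge v(\chi)+s^Tw\qquad\text{for all }\chi\in\Xi,\ w\in M\mathbb Z^m.\tag{4}$$

*Proof.* The function $v$ is bounded on bounded subsets of its domain, so $\psi>-\infty$.

Let $y,y'$ be optimal at $\chi,\chi'$, and decompose $(\chi'-\chi,y'-y)$ as in Definition 1. By (ii), $y+\eta(I)$ is feasible at $\chi+h(I)$ for every index set $I$, since each row value lies between its values at the two endpoints. Hence every partition $I_1,\dots,I_l$ of $\{0,\dots,n\}$ satisfies
$$\sum_{j=1}^l\,[v(\chi+h(I_j))-v(\chi)]\le g^T(y'-y)=v(\chi')-v(\chi).\tag{5}$$

*Averaging the shifts.* Let $\chi_1,\chi_2\in\Xi$ and $w_1,w_2\in(M/K)\mathbb Z^m$, and put $\bar w:=(w_1+w_2)/2$. We claim that
$$v(\chi_1+\bar w)+v(\chi_2+\bar w)\le v(\chi_1+w_1)+v(\chi_2+w_2).\tag{6}$$
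We may assume that the right side is finite. Take $\chi=\chi_1+w_1$ and $\chi'=\chi_2+w_2$. The sum $h_1+\dots+h_n$ is within $\varrho+\gamma$ of $w_2-w_1$. Lemma 1 gives $I$ with $h(I)=(w_2-w_1)/2$. Applying (5) to $I$ and its complement gives (6).

Now take $\chi_1,\dots,\chi_K\in\Xi$ and $w_1,\dots,w_K\in M\mathbb Z^m$ with $\sum_iw_i=0$. Label the indices by binary strings of length $\log_2K$. In round $j$, apply (6) to all pairs of indices that differ only in bit $j$. The shifts remain in $(M/K)\mathbb Z^m$, and after the last round each equals the overall average, which is zero. Therefore
$$\sum_{i=1}^K\,[v(\chi_i+w_i)-v(\chi_i)]\ge0.$$
Taking the infimum over each $\chi_i$ gives
$$\sum_{i=1}^K\psi(w_i)\ge0.\tag{7}$$

*Feasibility of (3).* Suppose that (3) is infeasible. By Farkas' lemma, a minimal infeasible subsystem has at most $m+1$ rows, which are minimally dependent, and positive multipliers with $\sum\lambda_ww=0$ and $\sum\lambda_w\psi(w)<0$. Cramer's rule applied to the vectors $w/M$ lets us take the $\lambda_w$ to be integers at most $m!\,C^m$. List each $w$ exactly $\lambda_w$ times and pad the list with zero vectors to length $K$. Since $\psi(0)=0$, this contradicts (7).

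*Validity of (4).* Let $\chi\in\Xi$ and $w\in M\mathbb Z^m$ with $v(\chi+w)$ finite. Take $\chi'=\chi+w$. Now $h_0$ is also an integer vector. Remove groups of $M$ equal vectors $h_i$ for as long as possible, and let the rest form one last group.

Each full group has its sum in $\mathcal W$. The sum of the last group lies in $M\mathbb Z^m$ and has norm at most $CM$, so it is in $\mathcal W$ too. By (5) and (3),
$$v(\chi+w)-v(\chi)\ge\sum_j\psi(h(I_j))\ge s^Tw.\qquad\square$$

## 3. Periodic L-shaped algorithm for an integer first stage

In this section $p_c=0$, every $W_\omega$ has step bound $\gamma$, and $\varrho=0$. For $\bar x\in X$, let $s_\omega$ solve (3) for $v_\omega$ and $\Xi=\{T_\omega\bar x\}$. Let $\{p_\omega\}$ be a worst-case distribution at $\bar x$. Theorem 1 gives the *optimality cut*
$$F(x)\ge F(\bar x)+\pi^T(x-\bar x)\quad\text{for }x\equiv\bar x\!\!\pmod M,\qquad \pi:=c+\sum_{\omega\in\Omega}p_\omega T_\omega^Ts_\omega.\tag{8}$$

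Algorithm 1 searches each residue class modulo $(p+1)M$. The average of $p+1$ feasible points of such a class belongs to $X$ and is congruent to all of them modulo $M$. The cut at this average is therefore valid on the whole class.

**Algorithm 1** Periodic Distributionally Robust L-shaped Method

1. Set $UB\leftarrow\infty$.
2. **For** each $a\in\{0,\dots,(p+1)M-1\}^p$, set $S\leftarrow X\cap(a+(p+1)M\mathbb Z^p)$ and repeat Lines 3–7 **while** $S\ne\emptyset$.
3. Select $x^0,\dots,x^p\in S$ as in Section 3.1, and set $\bar x\leftarrow\sum_jx^j/(p+1)$.
4. For each $\omega$, compute $v_\omega(T_\omega\bar x+w)$ for all $w\in\mathcal W$, and solve (3) for $s_\omega$.
5. Call the distribution separation oracle with the costs $\mathcal Q_\omega(\bar x)$.
6. If $F(\bar x)<UB$, set $UB\leftarrow F(\bar x)$ and $x^*\leftarrow\bar x$.
7. Compute $\pi$ by (8), and set $S\leftarrow\{x\in S:\pi^T(x-\bar x)<0\}$.
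8. **Return** $x^*$ and $UB$.

### 3.1 Selecting the trial point

The set $S$ is stored through its inequalities. Start with any $x^0\in S$. Given $x^0,\dots,x^{j-1}$, look for a linear function $\ell_j$ that is constant on these points but not on $S$. It suffices to maximize and minimize over $S$ each member of a basis of the linear functions constant on these points. If $\ell_j$ exists, let $x^j$ maximize $|\ell_j(x-x^0)|$ over $S$.

This stops with a simplex $\Sigma=\operatorname{conv}\{x^0,\dots,x^e\}$ of dimension $e=\dim S$. Put $x^j:=x^0$ for $j>e$. The procedure solves $O(p^2)$ integer programs with $p$ variables, which takes FPT time [16].

### 3.2 Finite convergence and running time

**Theorem 2** (Periodic L-shaped algorithm)**.** *Suppose Assumptions 1–3 hold, $p_c=0$, and every $W_\omega$ has step bound $\gamma$. Then Algorithm 1 solves (1) in at most $M^p(2p)^{O(p)}\log R$ iterations. An iteration uses one oracle call and $N(2C+1)^m$ subproblems, and all other work is FPT in $(p,m,\gamma)$. In particular, (1) is FPT in $(p,m,q_1,\Delta)$ for class (a). For the two listed families in class (b), it is FPT in $p$, $m$ and the bounds defining the family.*

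*Proof.* By (8), a point removed in Line 7 is no better than $\bar x$. So the output is optimal once all the sets $S$ are empty.

We bound the iterations by a volume argument in the spirit of [20]. If $e=0$, then $S=\{\bar x\}$ becomes empty. Let $e\ge1$. In the coordinates $\ell_j(x-x^0)$ on the affine hull of $S$, the edge matrix of $\Sigma$ is triangular. Its diagonal entries have absolute values $d_j=\max_{x\in S}|\ell_j(x-x^0)|$, and $S\subseteq\prod_j[-d_j,d_j]$. Hence
$$\operatorname{vol}\Sigma\ge\frac{\operatorname{vol}\operatorname{conv}S}{2^e\,e!}.$$

Let $x^j$ minimize $\pi^Tx$ on $\Sigma$. All barycentric coordinates of $\bar x$ are at least $1/(p+1)$, so $\Sigma$ contains $\bar x+(\Sigma-x^j)/(p+1)$. On this smaller simplex $\pi^T(x-\bar x)\ge0$. Thus Line 7 removes at least a fraction $\theta:=(2^pp!\,(p+1)^p)^{-1}$ of the volume of $\operatorname{conv}S$.

While the dimension stays $e$, the affine hull is unchanged. Measure volume in a projection onto $e$ coordinates that is injective on this hull. The volume then lies between $1/e!$ and $(2R)^e$. So the dimension drops within $1+\theta^{-1}\ln(p!\,(2R)^p)$ iterations.

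Summing over $p+1$ dimensions and $((p+1)M)^p$ classes gives the bound. Basic solutions of (3), and hence the cuts, have encoding length bounded by a function of the parameters times a polynomial in the input size. This gives the running time. $\square$

## 4. Continuous variables in the first stage

In this section we add two assumptions.

4. The entries of $W_\omega$, and of the columns of $A$ and $T_\omega$ belonging to continuous variables, are at most $\Delta\ge1$ in absolute value.
5. $\mathfrak P$ is a rational polytope of known dimension $k$. Its vertices have polynomial encoding length, and the oracle returns vertices.

The parameters are $(p,m,q,\Delta)$. Put $\Delta_1:=(q+1)!\,\Delta^{q+1}$, and let $\gamma$ be the step bound of Proposition 1(a) for subdeterminants at most $\Delta_1$.

Write $x=z+f$ with $z\in\mathbb Z^p$ and $f\in[0,1]^{p_c}$, where $f$ is padded with zeros in the integer coordinates. The hyperplanes $a^Tf=\beta$, with $a$ and $\beta$ integer and $0<\|a\|\le\Delta_1$, divide the cube into relatively open faces, which we call *cells*. The number of cells depends only on the parameters. For fixed $z$, membership of $z+f$ in $X$ is constant on each cell.

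### 4.1 The recourse function on a cell

**Lemma 2.** *There is a finite set $\mathcal L$ of affine maps $\mathbb R^{p_c}\to\mathbb R^q$, computable from the parameters, with the following property. Let $\omega\in\Omega$, $\chi\in\mathbb Z^m$, and let $\sigma$ be a cell. Either $v_\omega(\chi+T_\omega f)=\infty$ throughout $\sigma$, or there are $y^\circ\in\mathbb Z^q$ and a nonempty $\mathcal L'\subseteq\mathcal L$ with*
$$v_\omega(\chi+T_\omega f)=\min_{L\in\mathcal L'}g_\omega^T(y^\circ+L(f)),\qquad f\in\sigma.$$
*Each $y^\circ+L(f)$, $L\in\mathcal L'$, is feasible at $\chi+T_\omega f$ for all $f$ in the closure $\bar\sigma$.*

*Proof.* Let $y_0$ be optimal at some $f_0\in\sigma$, and put $y^\circ:=\lfloor y_0\rfloor$. Let $y$ be optimal at another $f\in\sigma$. Decompose $(T_\omega(f-f_0),y-y_0)$ by Proposition 1(a).

Adding the steps with $h_i=0$ to $y_0$ preserves feasibility at $f_0$, so their total cost is nonnegative. Removing them from $y$ therefore leaves an optimal solution at $f$. At most $1+mp\Delta$ steps remain, because the $h_i$ lie in one orthant and $\|T_\omega(f-f_0)\|_1\le mp\Delta$. Thus the restriction
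$$\|y-y^\circ\|\le\Gamma:=1+\gamma(1+mp\Delta)$$
does not change the value anywhere on $\sigma$.

Impose this restriction, substitute $y=y^\circ+\eta$, and fix the integer coordinates of $\eta$. What remains is a bounded linear program whose right-hand side is an integer vector minus $JT_\omega f$. Each basis gives an affine map $\eta=L(f)$. Feasibility of this map in any row is an inequality $a^Tf\ge\beta$, where $\beta$ is an integer and the entries of $a$ are minors of order at most $q+1$. So a basis is feasible on all of $\sigma$ or on none of it.

Dual feasibility does not depend on $f$. Hence either the program is infeasible throughout $\sigma$, or one basis is optimal throughout $\sigma$ and feasible on $\bar\sigma$. The coefficients of its map $L$ have denominators at most $\Delta_1$, and the linear coefficients are at most $\Delta_1$ in absolute value. Since $\|L(f)\|\le\Gamma$, the constant terms are at most $\Gamma+p\Delta_1$ in absolute value. Let $\mathcal L$ consist of all maps satisfying these bounds. $\square$

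### 4.2 Running time

**Theorem 3** (Mixed integer first stage)**.** *Under Assumptions 1–5, problem (1) can be solved exactly in time*
$$\varphi(p,m,q,\Delta)\cdot N^{\min(k,p_c)}\cdot(\text{input size})^{O(1)}.$$

*Proof.* Put $d:=\min(k,p_c)$. An optimum $z+f^*$ exists, because $X$ is compact and $F$ is lower semicontinuous.

*Some optimum lies in a cell of dimension at most $d$.* Let $\sigma$ be the cell containing $f^*$. Lemma 2 gives affine functions $\ell_\omega(f)\ge\mathcal Q_\omega(z+f)$ on $\bar\sigma$, with equality at $f^*$. Fix $P^0\in\mathfrak P$, and restrict $f\in\bar\sigma$ by
$$\sum_\omega(p_\omega-p^0_\omega)\big(\ell_\omega(f)-\ell_\omega(f^*)\big)=0\qquad\text{for all }P\in\mathfrak P.$$
These are at most $k$ independent equations. On the resulting polytope, the function $c^T(z+f)+\max_P\sum_\omega p_\omega\ell_\omega(f)$ is affine. It bounds $F(z+f)$ from above and equals it at $f^*$. A minimizing vertex therefore gives an optimum of (1). This vertex lies in a face of $\bar\sigma$ of dimension at most $d$.

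*Subdivision.* Subdivide each cell of dimension at most $d$ by the hyperplanes
$$g_\omega^T\big(L(f)-L'(f)\big)=0,\qquad \omega\in\Omega,\ L,L'\in\mathcal L.$$
This gives at most $\varphi\cdot N^d$ relatively open faces $\tau$, which can be enumerated by inserting the hyperplanes one at a time. By Lemma 2, on each $\tau$ every function $f\mapsto v_\omega(\chi+T_\omega f)$ with $\chi\in\mathbb Z^m$ is affine or identically infinite.

The set $Z_\tau:=\{z\in\mathbb Z^p:z+\tau\subseteq X\}$ consists of the integer points of a polytope. It suffices to minimize $\Phi_\tau(z):=\inf_{f\in\tau}F(z+f)$ over $Z_\tau$ for every $\tau$.

*Cuts for $\Phi_\tau$.* Let $\bar z\in Z_\tau$. Apply Theorem 1 with $\varrho=p\Delta$ and $\Xi=T_\omega(\bar z+\tau)$. The affine functions appearing in (3) are found by solving subproblems at $\dim\tau+1$ affinely independent points of $\tau$. Each finite $\psi(w)$ is then the value of a linear program over $\bar\tau$. This yields the slopes $s_\omega$.

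Let $\ell_\omega$ now denote the affine function that equals $\mathcal Q_\omega(\bar z+\cdot)$ on $\tau$. Then
$$\Phi_\tau(\bar z)=\min_{f\in\bar\tau}\ \max_{P\in\mathfrak P}\Big\{c^T(\bar z+f)+\sum_\omega p_\omega\ell_\omega(f)\Big\}.$$
This is a linear program with a separation oracle. The ellipsoid method finds primal and dual optima, that is, a saddle point $(\bar f,\bar P)$, in polynomial time [9]. The point $\bar z+\bar f$ is feasible, and $F(\bar z+\bar f)\le\Phi_\tau(\bar z)$ by Lemma 2.

Define $\pi$ as in (8) using $\bar P$. For $z\in Z_\tau$ congruent to $\bar z$ modulo $M$ and every $f\in\tau$, inequality (4) gives
$$F(z+f)\ge c^T(\bar z+f)+\sum_\omega\bar p_\omega\ell_\omega(f)+\pi^T(z-\bar z)\ge\Phi_\tau(\bar z)+\pi^T(z-\bar z).$$
So $\Phi_\tau$ admits the cuts (8). The proof of Theorem 2 uses no other property of the objective. Running Algorithm 1 for each $\tau$ and returning the best point found completes the proof. $\square$

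### 4.3 A matching lower bound

In the $\kappa$-SUM problem we are given sets $S_1,\dots,S_\kappa$ of $n$ nonnegative integers each and a target $t$. We must decide whether $t\in S_1+\dots+S_\kappa$. Under ETH, no algorithm does this in time $\varphi(\kappa)n^{o(\kappa)}$, even for numbers with $O(\kappa\log n)$ bits [22]. A subset sum problem also underlies a lower bound in [3].

**Theorem 4.** *Under ETH, no algorithm solves (1) under Assumptions 1–5 in time $\varphi(p)\cdot(\text{input size})^{o(\min(k,p_c))}$. This holds even for mixed binary recourse with $m,q\le4$ and all constraint coefficients in $\{0,\pm1\}$.*

*Proof.* After doubling, assume that all numbers are even, that each $S_i\subseteq[0,U]$, and that $0\le t\le\kappa U$. The first stage has zero cost, integer variables $z_i\in[0,U]$ with $\sum_iz_i=t$, and continuous variables $f_i\in[0,1]$.

Fix $i$. Write $S_i=\{s_1<\dots<s_n\}$ and $\mu_j:=(s_j+s_{j+1})/2$. Comparing slopes, and the values at $s_n$, shows that
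$$\operatorname{dist}(z,S_i)=\sum_{j=1}^n|z-s_j|-\sum_{j=1}^{n-1}|z-\mu_j|-\frac{s_n-s_1}{2}.$$
Define
$$G_i^\pm:=\sum_{j=1}^n|z_i-s_j|-\sum_{j=1}^{n-1}|Uf_i-\mu_j|+\Big[\pm n(Uf_i-z_i)-\frac{s_n-s_1}2\Big].$$
By the triangle inequality, $\max(G_i^+,G_i^-)\ge\operatorname{dist}(z_i,S_i)$. Equality holds when $Uf_i=z_i$.

Each of the $2n$ terms of $G_i^\pm$ is a recourse function of the required kind. Indeed,
$$|z-s|=\min\{y:\ y\ge z-s,\ y\ge s-z,\ y\le U\}.$$
Next, $-|Uf-\mu|$ is the minimum of $(Uu-\mu y)-(Uu'-\mu y')$ subject to
$$u+u'=f,\quad y+y'=1,\quad 0\le u\le y,\quad 0\le u'\le y',\quad y,y'\in\{0,1\}.$$
The bracketed term uses three variables, fixed to $f_i$, $z_i$ and $1$.

Create one scenario for each term of each $G_i^\pm$. Let $\mathfrak P$ be the convex hull of the $2\kappa$ uniform distributions on these disjoint groups. Then $F=\max_{i,\pm}G_i^\pm/(2n)$, so the optimal value is zero exactly for yes-instances. Here $N=4\kappa n$, $p=2\kappa$, $p_c=\kappa$ and $k=2\kappa-1$. $\square$

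## 5. Three or more stages

We now consider the nested model on a scenario tree. Given the decision $x$ of its parent, a node $\nu$ has value
$$V_\nu(x):=\min\Big\{g_\nu^Ty+\max_{P\in\mathfrak P_\nu}\sum_{\mu\text{ child of }\nu}p_\mu V_\mu(y):\ W_\nu y\ge r_\nu-T_\nu x,\ y\text{ integer}\Big\}.\tag{9}$$
The root has no parent decision, and the maximum is absent at the leaves. We retain integer data, boundedness and relatively complete recourse. Each node has at most $q$ variables and $q$ rows. The entries of $W_\nu$, $T_\nu$ **and** $g_\nu$ are at most $\Delta$ in absolute value. The parameters are $q$, $\Delta$ and the number of stages.

If every $\mathfrak P_\nu$ is a singleton, (9) is FPT [1, 13]. The same holds if every $\mathfrak P_\nu$ contains all distributions. In that case, replace each maximum by an integer variable $\theta_\nu$ with $\theta_\nu\ge g_\mu^Ty_\mu+\theta_\mu$ for all children $\mu$, and set $\theta_\mu=0$ at the leaves. The result is a multistage integer program with bounded blocks and entries.

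### 5.1 Moment matching and Kantorovich sets

We reduce from Simultaneous Incongruences, which is NP-complete [24]. Given integers $0\le a_j<n_j$ with $n_j\ge2$, it asks for an integer $x$ with $x\not\equiv a_j\pmod{n_j}$ for all $j$. Residue encodings are also used in [6], with large matrix entries. Here the ambiguity sets take the place of those entries.

Put $R:=\prod_jn_j$. The root chooses an integer $x\in[R,2R]$. It has one child for each $j$, with uniform reference probabilities. Child $j$ chooses integers $y_1,y_2\in[0,2R]$ subject to
$$1\le x-a_j-y_1\le n_j-1.\tag{10}$$
These decisions have zero cost, and (10) is always feasible. It has a solution with $y_1=n_jy_2$ exactly when $x\not\equiv a_j\pmod{n_j}$. It therefore suffices to attach to child $j$ a *test*: a subtree whose value is zero if $y_1=n_jy_2$ and positive otherwise.

**Theorem 5** (Three stages)**.** *Problem (9) with three stages is NP-hard. This holds with at most two variables and six rows per node, $\Delta=1$, and a known distribution at the root. Every other ambiguity set can be taken on three real points, either as a moment matching set that fixes the mean or as a Kantorovich ball.*

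*Proof.* Write $n=n_j$. Give child $j$ three leaves, indexed by $\xi=n,\ 1,\ -n-1$. Their values are $y_1$, $y_2$ and $-y_1-y_2$, each imposed by one equation. For every distribution $P=(p_1,p_2,p_3)$, the expected value is
$$y_2\,\mathbb E_P[\xi]+(y_1-ny_2)(p_1-p_3).$$

Suppose that the ambiguity set has two properties:

- all its members have mean at most zero;
- it contains all zero-mean distributions sufficiently close to the uniform one.

The uniform distribution has mean zero. The perturbation $(n+2,\,-2n-1,\,n-1)$ preserves total mass and mean, and it changes $p_1-p_3$ by $3$. So $p_1-p_3$ takes both signs on zero-mean members of the set. The worst-case value is thus positive when $y_1\ne ny_2$. It is zero when $y_1=ny_2$, because $y_2\ge0$. Hence we have a test.

The set $\{P:\mathbb E_P[\xi]=0\}$ has both properties. So does the Kantorovich ball of radius $(n+1)/4$ around $(\frac14,\frac14,\frac12)$, with ground distance $|\xi-\xi'|$. Its center has mean $-(n+1)/4$, which gives the first property. A distribution near the uniform one stochastically dominates the center, so its distance from the center is the difference of the means. This gives the second property. $\square$

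### 5.2 A classification of risk measures

Let $\mathrm{CVaR}_\alpha$ denote the mean of the largest $\alpha$-fraction of outcomes. Thus $\mathrm{CVaR}_1=\mathbb E$, and we set $\mathrm{CVaR}_0=\max$. We call a finite convex combination of CVaRs with rational levels and weights *spectral*. The worst-case expectation over a total variation ball of rational radius is an example.

Law-invariant coherent risk measures on an atomless space are suprema of mixtures of CVaRs [14]. We say that $\rho$ has a *finite rational Kusuoka representation* if it is the maximum of finitely many spectral measures. Fix such a $\rho$ and use it at every node of (9), with positive rational reference probabilities given in the input. Its distribution separation problem is solved by sorting.

**Theorem 6** (Number of tractable stages)**.** *Let $\rho$ have a finite rational Kusuoka representation.*

*(i) If $\rho$ is $\mathbb E$ or $\max$, then (9) is FPT in $q$, $\Delta$ and the number of stages.*

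*(ii) If $\rho$ is any other spectral measure, then (9) is FPT for three stages and NP-hard for four.*

*(iii) If $\rho$ is not spectral, then (9) is FPT for two stages and NP-hard for three.*

*The hardness statements hold with at most two variables and six rows per node and $\Delta=1$. In the algorithms of (ii) and (iii), the root may have any ambiguity set satisfying Assumption 3.*

*Proof.* Part (i) was shown above. The algorithm in (iii) is Theorem 2 with Proposition 1(a).

For the algorithm in (ii), use the formulas [23]
$$\mathrm{CVaR}_\alpha(Z)=\min_\zeta\{\zeta+\alpha^{-1}\mathbb E(Z-\zeta)_+\}\quad(\alpha>0),\qquad \max Z=\min\{\zeta:\zeta\ge Z\}.$$
Leaf costs are bounded integers, so the thresholds $\zeta$ and the excess variables can be taken to be bounded integers. Probabilities enter only the objective. Hence each child of the root, together with its leaves, is a risk-neutral two-stage integer program with bounded blocks and entries. It has at most $q$ linking rows. Appending the columns $J$ and $-I$ preserves this block structure, so the Graver basis is bounded in terms of the parameters, whatever the number of leaves [10, 12]. Proposition 1(b) and Theorem 2 apply.

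For hardness, we first show that probabilities can simulate rational cost coefficients. Let $0<\alpha_1<\dots<\alpha_t=1$ include all positive levels used in $\rho$, and put $\alpha_0=0$. Sort the outcomes of $Z$ in decreasing order. Let $u_0(Z):=\max Z$, and let $u_l(Z)$ be the mean over the quantile block $(\alpha_{l-1},\alpha_l]$. Then
$$\rho(Z)=\max_i\lambda_i^Tu(Z)$$
for finitely many rational probability vectors $\lambda_i\in\mathbb R^{t+1}$.

Fix rational vectors $u^\circ$ and $d$ with $u_0^\circ>\dots>u_t^\circ$ and $d_0=0$. We construct leaves whose values $Z$ satisfy
$$u(Z)=Hu^\circ+\delta\,(y_1-ny_2)\,d\qquad\text{for all }y_1,y_2\in[0,2R],\tag{11}$$
where $H$ is a large integer and $\delta>0$.

One leaf has the constant value $Hu_0^\circ$ and takes a small fixed share of the mass of block 1. The remaining mass of each block $l$ is divided among four leaves with values $Hb_l\pm y_1$ and $Hb_l\pm y_2$. Here $b_l=u_l^\circ$ for $l\ge2$. The number $b_1$ is slightly below $u_1^\circ$, chosen so that the constant part of the mean of block 1 is $Hu_1^\circ$.

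Unequal probabilities within each $\pm$ pair produce the slopes $\delta d_l$ and $-\delta nd_l$. All probabilities are positive when $\delta$ is a sufficiently small constant divided by $n$. Take $H$ to be $R$ times a sufficiently large constant that clears all denominators. Then the blocks are in the intended order and (11) holds. Subtracting the integer $H\max_i\lambda_i^Tu^\circ$ from every leaf makes the value zero when $y_1=ny_2$.

*Case I: $\rho$ is not spectral.* The function $\max_i\lambda_i^Tu$ is not linear on the open cone $u_0>\dots>u_t$. Otherwise one $\lambda_i$ would attain the maximum on the closure of this cone, and $\rho$ would be spectral. So we can choose a rational $u^\circ$ in the cone near which the function equals $\max(\lambda_1^Tu,\lambda_2^Tu)$, with $\lambda_1\ne\lambda_2$ and a tie at $u^\circ$.

The vectors $\lambda_1,\lambda_2$ are linearly independent after deleting coordinate $0$. If they were not, both would be mixtures of the unit vector $e_0$ and one common probability vector on the other coordinates, with different weights. They could not then tie at $u^\circ$, since $u_0^\circ$ is its strictly largest coordinate.

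We may therefore choose $d$ with $d_0=0$, $\lambda_1^Td=1$ and $\lambda_2^Td=-1$. For large $H$, the leaves have value $\delta|y_1-ny_2|$ under $\rho$. This is a test with one level.

*Case II: $\rho$ is spectral and is neither $\mathbb E$ nor $\max$.* Its single vector $\lambda$ differs from $e_0$, so there is $d$ with $d_0=0$ and $\lambda^Td=1$. Give child $j$ two equally likely children that copy $(y_1,y_2)$, and attach to them the leaves for $d$ and for $-d$. Their values are $\pm\delta(y_1-ny_2)$. Since $\rho\ne\mathbb E$, some level $\alpha<1$ has positive weight. So $\rho$ of this symmetric variable is a positive multiple of $|y_1-ny_2|$. This is a test with two levels.

In both cases $\rho\ge\mathbb E$ and $\rho(0)=0$. The optimal value at the root is therefore zero exactly when the incongruences have a solution. $\square$

## 6. Concluding remarks

Restricting a general integer first stage to a residue class restores the exact linear cuts that a binary first stage provides automatically. The modulus depends on the linking rows and the step bound, and not otherwise on the size of the second stage. For the recourse classes of Section 1.6, this gives a fixed-parameter L-shaped algorithm for every ambiguity set with a separation oracle. For bounded blocks, we determined up to a constant factor the exponent caused by continuous first stage variables, and we found the number of stages at which ambiguity causes NP-hardness.

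Two questions remain open. Theorem 3 requires second stages of bounded size, and we do not know whether a step bound alone suffices. We also do not know whether the three-stage algorithm extends to infinite mixtures of CVaRs.
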